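# SHARP SMOOTHNESS THRESHOLDS FOR OBLIQUE CLASSIFICATION TREES UNDER UNIFORM DESIGN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tree methods usually exploit higher-order smoothness by fitting polynomials in their leaves. We show that learned oblique splits can replace these polynomials in classification. Under uniform design in fixed dimension $d\ge2$, a single oblique tree with one label per leaf, selected by penalized training error, attains the minimax multiclass excess risk $n^{-s/(2s+d)}$ over Hölder class probabilities whenever $s(d-3)<4d$. This includes every $s\le4$ in all dimensions and every $s>0$ when $d\le3$. The bound has no logarithmic factor and makes no assumption on the Bayes boundary. The tree does not use $s$ and can be computed in time polynomial in $n$. With axis-aligned splits the condition becomes $s(d-2)<2d$. Strictly above these thresholds, the respective estimators lose a power of $n$. For $d\ge8$ there are Hölder classes on which the oblique tree is minimax while no axis-aligned tree with at most $n$ labeled leaves is. Under a margin condition with exponent $\gamma\le1$ and $s\gamma<1$, the same oblique tree attains the minimax rate $n^{-s(1+\gamma)/(2s+d)}$, provided this rate is slower than $n^{-4/(d+5)}$.

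## 1 INTRODUCTION

A classification tree divides the feature space by successive cuts and assigns a label to each leaf (Breiman et al., 1984). In an oblique tree, any hyperplane may serve as a cut (Murthy et al., 1994; Bertsimas & Dunn, 2017). A two-class example suggests what this freedom is worth. Let $\mathbf X$ be uniform on $[0,1]^d$, let $\mathbf x_0$ be the center of the cube, and for a small $c>0$ put

$$\eta_1(\mathbf x)=\tfrac12+c\left(\tfrac1{16}-\|\mathbf x-\mathbf x_0\|_2^2\right),\qquad \eta_2=1-\eta_1. \tag{1}$$

The Bayes boundary is a sphere. With $N$ leaves, axis-aligned cuts follow it to within $N^{-1/(d-1)}$ and oblique cuts to within $N^{-2/(d-1)}$ (Dudley, 1974). Moving the boundary by $\delta$ costs only $\delta^2$ in risk, because the classes are almost tied at the affected points. The oblique tree therefore has excess risk of order $N^{-4/(d-1)}$. This is smaller than the error $N^{-4/d}$ of piecewise cubic approximation.

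The calculation depends on a regular boundary, which smooth class probabilities need not have. Every closed set is the zero set of an infinitely differentiable function. Boundaries can pinch or accumulate, and many classes can meet at one point. We ask whether the gain in (1) holds uniformly over a Hölder class, and whether it can be realized from data.

We observe $n$ independent copies of $(\mathbf X,Y)\in[0,1]^d\times\{1,\dots,\tau\}$ and write $\eta_c(\mathbf x)=\mathbb P(Y=c\mid\mathbf X=\mathbf x)$. A classifier $g$ has risk $R(g)=\mathbb P(g(\mathbf X)\ne Y)$ and excess risk

$$\mathcal E(g)=\mathbb E\Big[\max_c\eta_c(\mathbf X)-\eta_{g(\mathbf X)}(\mathbf X)\Big].$$

Our starting point is the Cyclic Oblique Forest of Anonymous (2027). It attains the minimax rate $n^{-s/(2s+d)}$ for every $s$, using fixed directions and leaf polynomials of degree $\lceil s\rceil-1$. Its rate is the same for the coordinate basis as for any other basis, so the theorem does not distinguish oblique cuts from axis-aligned ones. That paper leaves open both minimax guarantees for learned directions and optimal rates under a margin condition. Polynomial leaves also supply the higher-order rates of Zhang et al. (2024). With constant leaves, Mondrian and tessellation forests reach $s\le2$, subject to boundary restrictions (Mourtada et al., 2020; O'Reilly & Tran, 2024). The advantages of oblique cuts found by Cattaneo et al. (2024) and O'Reilly (2024) rely on ridge structure.

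Penalized axis-aligned trees are analyzed by Scott & Nowak (2006), Blanchard et al. (2007) and Xu et al. (2026). The closest result to ours is that of Binev et al. (2014). Up to logarithms, their dyadic trees cover smoothness up to one, and up to two when each leaf receives a final hyperplane cut. Order two is also a natural limit for arguments that approximate $\boldsymbol\eta$ itself: piecewise constants on $N$ convex cells cannot in general improve on $N^{-2/(d+1)}$ (Davydov, 2012; Davydov et al., 2019). Table 1 summarizes the comparison.

Table 1: **Smoothness ranges with excess risk $n^{-s/(2s+d)}$ under uniform design.**

| Reference | Splits | Leaves | Range |
|---|---|---|---|
| Binev et al. (2014)* | Learned dyadic | Label | $s\le1$ |
| Binev et al. (2014)* | Learned dyadic, one final hyperplane | Label | $s\le2$ |
| Mourtada et al. (2020)†; O'Reilly & Tran (2024)† | Random, averaged over a forest | Constant | $s\le2$ |
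| Anonymous (2027) | Fixed oblique | Degree $\lceil s\rceil-1$ | $s>0$ |
| **This work** | Learned axis-aligned | Label | $s(d-2)<2d$ |
| **This work** | **Learned oblique** | **Label** | $s(d-3)<4d$ |

\* Up to logarithmic factors. † Away from the boundary of the domain for part of the range.

For uniform design and fixed $d\ge2$, we prove the following.

- **Approximation without boundary regularity.** Over a Hölder class, the best $N$-leaf tree has worst-case excess risk of order $N^{-s/d}$ for $s<4d/(d-1)$ with oblique cuts, and for $s<2d/(d-1)$ with axis-aligned cuts. Neither threshold can be raised.
- **Minimax rates with learned directions.** An oracle inequality without logarithms yields the ranges in Table 1. The estimator does not depend on $s$, and it runs in time polynomial in $n$.
- **Lower bounds.** Neither threshold in Table 1 can be raised for these estimators. For $d\ge8$, we also separate the oblique tree from all axis-aligned trees with at most $n$ leaves, however they are trained.
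- **Adaptation to the margin.** The same trees attain the minimax fast rate for $\gamma\le1$ and $s\gamma<1$, until that rate reaches an explicit saturation exponent.

### 1.1 Notation

We write $|A|$ for the volume of a set, $\operatorname{diam}(A)$ for its Euclidean diameter, and $\#J$ for the size of a finite set. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that may depend on the fixed parameters of the model and the estimator, and on $\epsilon$ where it appears. They do not depend on $n$, $N$, $h$, the tree, or the member of the function class.

## 2 PENALIZED OBLIQUE TREES

Throughout, $d\ge2$ and $\tau\ge2$ are fixed and $\mathbf X$ is uniform on $[0,1]^d$. A tree starts from the cube, divides each internal cell by a hyperplane, and assigns one label to each of its finitely many leaves. We identify a tree with its classifier. Let $\mathcal T_1$ denote the trees with axis-aligned cuts and $\mathcal T_2$ the trees with arbitrary cuts. The index $\mu\in\{1,2\}$ is the order to which a cut can follow a smooth surface.

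For $w\in\{1/2,1\}$, define

$$S_w(T)=1+\sum_{A\text{ internal cell of }T}|A|^{1-w}.$$

Thus $S_1(T)$ is the number of leaves, while $S_{1/2}(T)$ charges less for cutting a small cell. With $R_n$ denoting training error, our criterion is

$$\operatorname{crit}(T)=R_n(T)+\frac{\lambda}{\sqrt n}\,S_{1/2}(T). \tag{2}$$

Square-root penalties on cell mass are due to Scott & Nowak (2006), who sum over leaves and include a code length for each leaf. Summing over internal cells will allow us to avoid logarithms.

Call a tree *regular* if the closure of each of its cells is a full-dimensional polytope with at most $4d+2$ facets. Our estimator $\widehat T_\mu$ is any measurably chosen tree in $\mathcal T_\mu$ with at most $n$ leaves such that

$$\operatorname{crit}(\widehat T_\mu)\le\operatorname{crit}(T)+n^{-1/2}\quad\text{almost surely} \tag{3}$$

for each fixed regular $T\in\mathcal T_\mu$ with at most $n$ leaves. In particular, one may minimize (2) to within $n^{-1/2}$ over all trees in $\mathcal T_\mu$ with at most $n$ leaves. Regularity is used only for computation.

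**Proposition 2.1.** *For fixed $d$, $\tau$ and $\lambda$, the randomized algorithm in Appendix A.1 returns a tree satisfying (3) in $n^{O(d^3)}$ real arithmetic operations.*

## 3 Theoretical Analysis

We first determine how well trees approximate a Bayes classifier. We then bound the cost of learning the cuts, prove lower bounds, and treat the margin condition.

**Definition 3.1.** Let $s,L>0$, $\kappa=\lceil s\rceil-1$, $\gamma\ge0$ and $C_{\rm margin}\ge1$. The class $\mathcal H(s,\gamma)$ consists of the probability vectors $\boldsymbol\eta$ on $[0,1]^d$ with two properties. First, the partial derivatives of each $\eta_c$ of order at most $\kappa$ are bounded by $L$, and those of order $\kappa$ are $(s-\kappa)$-Hölder with constant $L$. Second, the two largest coordinates satisfy

$$\big|\{\eta_{(1)}-\eta_{(2)}\le t\}\big|\le C_{\rm margin}\,t^\gamma,\qquad t>0. \tag{4}$$

Condition (4) is void when $\gamma=0$. This is the model of Anonymous (2027). As in that paper, lower bounds assume $L>1/\tau$.

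### 3.1 Approximation of the Bayes Classifier

All our upper bounds rest on one geometric statement.

**Lemma 3.2.** *Let $\mu\in\{1,2\}$ and $w\in\{1/2,1\}$. Suppose that $s\gamma<1$ and*

$$\frac{s(1+\gamma)}{s+wd}<\frac{2\mu}{\mu+w(d-1+\mu)}. \tag{5}$$

*For every $\boldsymbol\eta\in\mathcal H(s,\gamma)$ and $h\in(0,1]$, there is a regular $T\in\mathcal T_\mu$ with*

$$\mathcal E(T)\lesssim h^{s(1+\gamma)},\qquad S_w(T)\lesssim h^{s\gamma-wd}.$$

*When $w=1/2$, this tree also satisfies $S_1(T)\lesssim h^{s\gamma-s-d}$.*

The proof repeatedly rescales a cell and compares $\boldsymbol\eta$ with its Taylor polynomial, a device from Yomdin (1987) and Gromov (1987). A bounded number of cuts either eliminates a class or confines the remaining ties to very small cells. This bound is independent of the aspect ratio of the cell, as is the estimation bound in Lemma 3.5 of Anonymous (2027). The step can therefore be repeated inside arbitrarily thin cells, without classifying the singularities of the boundary.

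**Theorem 3.3.** *Let $L>1/\tau$, and define*

$$\mathcal A_\mu(N)=\sup_{\boldsymbol\eta\in\mathcal H(s,0)}\ \inf_{T\in\mathcal T_\mu:\,S_1(T)\le N}\mathcal E(T).$$

*If $s<2\mu d/(d-1)$, then $\mathcal A_\mu(N)\asymp N^{-s/d}$. Otherwise, for every $\epsilon>0$,*

$$N^{-2\mu/(d-1)}\lesssim\mathcal A_\mu(N)\lesssim N^{-2\mu/(d-1)+\epsilon}.$$

Oblique cuts thus double the range in which labels achieve the rate of piecewise polynomials. Beyond that range, no boundary, however singular, has a worse exponent than the sphere in (1).

### 3.2 Minimax Rates with Learned Directions

The next lemma accounts for using one sample to choose the directions, thresholds and labels.

**Lemma 3.4.** *There is $\lambda_0=\lambda_0(d,\tau)$ such that, for $\lambda\ge\lambda_0$, every $\boldsymbol\eta$, and every regular $T\in\mathcal T_\mu$ with at most $n$ leaves,*

$$\mathbb E\left[\mathcal E(\widehat T_\mu)+\frac{S_{1/2}(\widehat T_\mu)}{\sqrt n}\right]\le\mathcal E(T)+\frac{2\lambda\,S_{1/2}(T)}{\sqrt n}.$$

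Fix $\lambda\ge\lambda_0$ from now on, and define the saturation exponents

$$r_\mu=\frac{2\mu}{d-1+3\mu},\qquad\text{so that}\qquad r_1=\frac2{d+2},\quad r_2=\frac4{d+5}.$$

These are the exponents of Tsybakov (2004) for boundaries of smoothness $\mu$ with margin exponent one. The following theorem assumes neither property.

**Theorem 3.5.** *If $s(d-1-\mu)<2\mu d$, then*

$$\sup_{\boldsymbol\eta\in\mathcal H(s,0)}\mathbb E\,\mathcal E(\widehat T_\mu)\lesssim n^{-s/(2s+d)}.$$

*Otherwise, the supremum is $\lesssim n^{-r_\mu+\epsilon}$ for every $\epsilon>0$.*

The first rate is minimax, by Theorem 3.9 of Anonymous (2027) or Theorem 3.8 below. The condition on $s$ is equivalent to $s/(2s+d)<r_\mu$, and it always holds when $d\le\mu+1$. In higher dimensions the estimator does saturate.

**Theorem 3.6.** *Let $L>1/\tau$. For each $s>0$ and $\mu\in\{1,2\}$, there is a polynomial $\boldsymbol\eta\in\mathcal H(s,0)$ with the following properties.*

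*(i) If $d>\mu+1$, then $\mathbb E\,\mathcal E(\widehat T_\mu)\gtrsim n^{-r_\mu-\epsilon}$ for every $\epsilon>0$.*

*(ii) Every $T\in\mathcal T_\mu$ with at most $n$ leaves has $\mathcal E(T)\gtrsim n^{-2\mu/(d-1)}$.*

Part (ii) holds even for a tree built with knowledge of $\boldsymbol\eta$. Consequently, when

$$d\ge8\qquad\text{and}\qquad \frac{2d}{d-5}<s<\frac{4d}{d-3},$$

the oblique estimator is minimax, while every procedure returning an axis-aligned tree with at most $n$ leaves loses a power of $n$. For $d=16$, this interval contains both $s=3$ and $s=4$.

*Remark* 3.7. Part (i) concerns the criterion (2). A tree can instead be fitted to a polynomial estimate. With suitable tuning, the scores of Anonymous (2027, equation (22)) satisfy $\mathbb E\|\widehat{\boldsymbol\eta}-\boldsymbol\eta\|_{L_2}^2\lesssim n^{-2s/(2s+d)}$. Choose a tree with at most $N$ leaves that maximizes $\int\widehat\eta_{T(\mathbf x)}(\mathbf x)\,d\mathbf x$ to within $1/n$. Its excess risk is at most $\mathcal A_\mu(N)+2\|\widehat{\boldsymbol\eta}-\boldsymbol\eta\|_{L_2}+1/n$. Hence, for $L>1/\tau$, the minimax risk among all procedures returning such trees is of order $n^{-s/(2s+d)}+\mathcal A_\mu(N)$.

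### 3.3 Adaptation to a Margin Condition

Under (4), fewer cells need fine subdivision, and the penalty takes advantage of this without being changed.

**Theorem 3.8.** *Suppose that $s\gamma<1$, and put $r=s(1+\gamma)/(2s+d)$.*

*(i) If $r<r_\mu$, then $\sup_{\boldsymbol\eta\in\mathcal H(s,\gamma)}\mathbb E\,\mathcal E(\widehat T_\mu)\lesssim n^{-r}$. Otherwise, the supremum is $\lesssim n^{-r_\mu+\epsilon}$ for every $\epsilon>0$.*

*(ii) If $\gamma\le1$, $L>1/\tau$, and $C_{\rm margin}$ is sufficiently large, then for all large $n$ every classifier $\widehat g$ has $\sup_{\boldsymbol\eta\in\mathcal H(s,\gamma)}\mathbb E\,\mathcal E(\widehat g)\gtrsim n^{-r}$.*

The exponent $r$ is that of Audibert & Tsybakov (2007) for local polynomial classifiers. We prove (ii) because their lower bound allows nonuniform designs and excludes ties from the margin condition. For $\gamma>0$, $r$ exceeds the exponent $2r/(2+\gamma)$ established by Anonymous (2027).

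## 4 Discussion

Under uniform design, the choice of cuts affects minimax classification even when the only assumption on the class probabilities is isotropic smoothness. Several limitations remain. The approximation constants come from compactness and are not explicit. The running time is polynomial but impractical, and we prove nothing about greedy splitting. At and above the thresholds, our bounds determine the exponent but leave a factor $n^{o(1)}$. The lower bounds for trees do not extend to voting ensembles as proved here. We also have not determined the rate of (2) when $s\gamma\ge1$.

# A APPENDIX

## A.1 ALGORITHM

The algorithm is a dynamic program of the kind used by Donoho (1997) and Blanchard et al. (2007). It estimates volumes by counting lattice points. If $G$ is a translate of $m^{-1}\mathbb Z^d$ and $K\subset[0,1]^d$ is convex, then

$$\big|m^{-d}\#(G\cap K)-|K|\big|\le C_G/m \tag{6}$$

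for some $C_G=C_G(d)$, since the boundary of $K$ meets $O(m^{d-1})$ lattice cubes.

**Algorithm 1** Penalized tree

1. Put $m=\lceil2C_G\lambda^2n^2\rceil$ and draw a uniform translate $G$ of $m^{-1}\mathbb Z^d$. Let $E$ consist of the sample features and the points of $G$ in the cube.
2. List the subsets of $E$ cut out by halfspaces, using only axis-aligned ones if $\mu=1$. Let $\mathcal R$ consist of all intersections of at most $4d+2$ such subsets.
3. For $I\in\mathcal R$, set $\widehat v(I)=m^{-d}\#(I\cap G)+C_G/m$. Let $e(I)$ be the number of training errors in $I$ under a plurality label.
4. For $k=1,\dots,n$ and $I\in\mathcal R$, let $V(I,k)$ be the minimum of $e(I)/n$ and all values
$$V(I\cap H,k_1)+V(I\setminus H,k_2)+\lambda\sqrt{\widehat v(I)/n}.$$
Here $H$ is a listed halfspace, both subsets belong to $\mathcal R$, and $k_1,k_2\ge1$ sum to $k$.
5. Return a tree attaining $V(E,n)$.

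## A.2 Auxiliary Lemmas

A *basic cell* is a closed axis-aligned cube if $\mu=1$, and a closed $d$-dimensional simplex if $\mu=2$. A *subdivision* of a polytope is a finite tree of cuts allowed in $\mathcal T_\mu$ whose leaves are basic cells and whose cells all have at most $4d+2$ facets. We work with closures, as cell boundaries have probability zero.

**Lemma A.1.** *There is a constant $C_d$ with the following properties.*

*(a) For $\mu=2$, a simplex has a subdivision with at most $2^{dm}$ leaves, each lying on one closed side of each of $m$ given hyperplanes. Every polytope with at most $3d+1$ facets has a subdivision with at most $C_d$ leaves.*

*(b) For either $\mu$ and any integer $k\ge1$, a basic cell $A$ of diameter $D$ has a subdivision with at most*

$$C_d\left(k^d|A|/D^d+k^{d-1}\right)$$

*leaves. Each leaf lies in a cube of a fixed grid whose cubes have diameter $D/k$, with at most $C_d$ leaves per cube.*

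For a set $J$ of classes and a continuous function $\mathbf u=(u_c)_{c\in J}$, define the amplitude

$$a(B)=\max_{\mathbf x\in B}\ \max_{c,c'\in J}\big(u_c(\mathbf x)-u_{c'}(\mathbf x)\big).$$

Call $B$ *reducible* if there are $c,c'\in J$ with $u_c<u_{c'}$ throughout $B$.

**Lemma A.2.** *Let $\alpha,\beta>0$ and $p$ satisfy*

$$(d-1+\mu)\alpha+\mu\beta>d-1,\qquad p>d-1. \tag{7}$$

*There are $\delta>0$ and $M<\infty$, depending only on $(d,\tau,\kappa,\mu,\alpha,\beta,p)$, with the following property. Let $A$ be a basic cell, and let $\mathbf u$ be continuous on $A$ with $a(A)>0$. Suppose each $u_c$ is uniformly within $\delta a(A)$ of a polynomial of degree at most $\kappa$. Then $A$ has a subdivision with at most $M$ leaves, all reducible except for a family $\mathcal B$ of retained leaves satisfying*

$$\sum_{B\in\mathcal B}|B|^\alpha a(B)^\beta\le\tfrac14|A|^\alpha a(A)^\beta,\qquad\sum_{B\in\mathcal B}\operatorname{diam}(B)^p\le\tfrac14\operatorname{diam}(A)^p.$$

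**Lemma A.3.** *Let $K$ be bounded and convex, and let $0<v<|K|$. There is a family of at most $(C|K|/v)^d$ pairs $(K^-,K^+)$ of disjoint convex subsets of $K$, with $C=C(d)$, such that each pair omits volume at most $v$ from $K$. For every oriented hyperplane, some pair has $K^-$ strictly on its negative side and $K^+$ strictly on its positive side.*

For the lower bounds, we associate to a function $z$ the probabilities

$$\eta_1=1/\tau+c_0z,\qquad\eta_2=1/\tau-c_0z,\qquad\eta_c=1/\tau\quad(c\ge3). \tag{8}$$

If $z$ has bounded Hölder norm and $L>1/\tau$, a small fixed $c_0>0$ places $\boldsymbol\eta$ in $\mathcal H(s,0)$ and keeps all probabilities above $1/(2\tau)$. Moreover, $\eta_{(1)}-\eta_{(2)}\ge c_0|z|$.

**Lemma A.4.** *In (8), take $z=\sum_i(x_i-1/2)$ if $\mu=1$, and $z=1/16-\|\mathbf x-\mathbf x_0\|_2^2$ if $\mu=2$. Every $T\in\mathcal T_\mu$ satisfies*

$$\mathcal E(T)\gtrsim S_1(T)^{-2\mu/(d-1)}.$$

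*If $d>\mu+1$, it also satisfies $\mathcal E(T)\gtrsim S_{1/2}(T)^{-4\mu/(d-1-\mu)}$.*

## A.3 Proofs of the Main Results

*Proof of Proposition 2.1.* We have $\#E=O(n^{2d})$. There are $O((\#E)^d)$ halfspace subsets, and they can be listed in $(\#E)^{O(d)}$ operations. This gives the running time.

By (6), $\widehat v$ is at least the true volume at every cell of the output. Its criterion is therefore at most $V(E,n)+\lambda/\sqrt n$.

Now fix a regular $T$ with at most $n$ leaves. Almost surely, no point of $E$ lies on a boundary of one of its cells. Each cell $A$ then has $A\cap E\in\mathcal R$, so $T$ is feasible in the recursion. Also,

$$\widehat v(A\cap E)^{1/2}\le|A|^{1/2}+(2C_G/m)^{1/2}\le|A|^{1/2}+(\lambda n)^{-1}.$$

Summing over fewer than $n$ internal cells proves (3). □

*Proof of Lemma 3.2.* **Step 1: constants.** For $\beta>0$, put

$$\alpha=1-w+w\beta,\qquad p=d\alpha+s\beta=d(1-w)+(s+wd)\beta.$$

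Then

$$(d-1+\mu)\alpha+\mu\beta-(d-1)=2\mu-(1-\beta)\{\mu+w(d-1+\mu)\}.$$

The value $\beta_0=(wd-s\gamma)/(s+wd)$ is positive because $wd\ge1>s\gamma$. At $\beta=\beta_0$, the last display is positive by (5), and $p=d-s\gamma>d-1$. Fix $\beta$ slightly below $\beta_0$, so that (7) holds and

$$p<d-s\gamma. \tag{9}$$

Take $\delta$ and $M$ from Lemma A.2. Choose an integer $k\ge2$ with $2C_dk^{d-1-p}\le1/4$, and put $M_1=2C_dk^d$.

On a cell $A$ of diameter $D$, Taylor's theorem approximates each $\eta_c$ to within $CLD^s$ by a polynomial of degree at most $\kappa$. Since $|A|\le D^d$, the inequality $|A|^\alpha a^\beta>KD^p$ implies $a>K^{1/\beta}D^s$. Fix $K$ so large that it then forces $CLD^s\le\delta a$.

**Step 2: construction.** We process pairs $(A,J)$, where $A$ is a basic cell and $J$ contains every class that is Bayes optimal at some point of $A$. Start with $J=\{1,\dots,\tau\}$ on the cube if $\mu=1$, and on each leaf of a fixed subdivision of the cube if $\mu=2$. Let $a$ be the amplitude of $(\eta_c)_{c\in J}$ on $A$, and let $D=\operatorname{diam}(A)$. Apply the first rule whose condition holds.

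- **Stop.** If $|A|^wa\le h^{s+wd}$, label $A$ with any member of $J$. This includes the case $\#J=1$.
- **Polynomial step.** If $|A|^\alpha a^\beta>KD^p$, apply Lemma A.2. Retained leaves keep $J$. On every other leaf, delete one strictly dominated class from $J$.
- **Grid step.** Otherwise, apply Lemma A.1(b) with the chosen $k$, and keep $J$. Call the step *thin* if $|A|\le D^d/k$ and *thick* if not.

Volume, diameter and amplitude never increase from a pair to its children. A grid step has at most $M_1$ children.

**Step 3: a decreasing potential.** Define

$$\Psi(A,J)=(4M)^{\#J}\big(|A|^\alpha a^\beta+4M_1KD^p\big).$$

In a polynomial step, the retained children have total potential at most $\Psi/4$. Each of the at most $M$ other children has potential at most $\Psi/(4M)$. The total is at most $\Psi/2$.

A thin grid step has at most $2C_dk^{d-1}$ children, so the $p$th powers of their diameters sum to at most $D^p/4$. Their volume–amplitude terms sum to at most $M_1KD^p$. The total potential is again at most $\Psi/2$.

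The children of a thick grid step have total potential $O(D^p)$.

**Step 4: counting thick steps.** At a thick step, $|A|>D^d/k$ and $|A|^\alpha a^\beta\le KD^p$, which give $a\lesssim D^s$. Since the pair was not stopped,

$$h^{s+wd}<|A|^wa\lesssim D^{s+wd},$$

and hence $D\gtrsim h$.

At each point of $A$, the set $J$ contains a Bayes class and at least one other class. Therefore $\eta_{(1)}-\eta_{(2)}\le a\lesssim D^s$ throughout $A$.

The cells of thick steps with $t<D\le2t$ have disjoint interiors, because every descendant of such a cell has diameter at most $D/k\le t$. Each has volume at least $t^d/k$. By (4), there are $O(t^{s\gamma-d})$ of them. Summing over dyadic $t\gtrsim h$ and using (9),

$$\sum_{\text{thick steps}}D^p\lesssim h^{p-d+s\gamma}.$$

Call a pair *refined* if it is not stopped. Let $\Sigma_m$ be the total potential of the refined pairs in the first $m$ generations. This is a finite sum, and Step 3 gives

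$$\Sigma_m\le C+\tfrac12\Sigma_m+Ch^{p-d+s\gamma}.$$

Letting $m\to\infty$, we obtain

$$\sum_{\text{refined}}|A|^\alpha a^\beta\lesssim h^{p-d+s\gamma}. \tag{10}$$

**Step 5: size and risk.** A refined pair satisfies

$$|A|^\alpha a^\beta=|A|^{1-w}(|A|^wa)^\beta>|A|^{1-w}h^{p-d(1-w)}.$$

Thus (10) implies

$$\sum_{\text{refined}}|A|^{1-w}\lesssim h^{s\gamma-wd}. \tag{11}$$

Since $a\le1$, every refined cell has $|A|^w>h^{s+wd}$. Only finitely many pairs are therefore refined, and the construction gives a finite regular tree.

Each refinement uses boundedly many cuts, all within its cell. So (11) bounds $S_w(T)$, with the initial constant absorbed because $s\gamma<wd$. For $w=1/2$, dividing (11) by $h^{s+d/2}$ bounds the number of refinements, and hence of leaves, by $O(h^{s\gamma-s-d})$.

Finally, a stopped cell contributes at most $|A|a\le h^{s+wd}|A|^{1-w}$ to the excess risk. Comparing each leaf with its parent gives

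$$\mathcal E(T)\le2h^{s+wd}S_w(T)\lesssim h^{s(1+\gamma)}.\qquad\square$$

*Proof of Theorem 3.3.* For $w=1$ and $\gamma=0$, condition (5) reads $s<2\mu d/(d-1)$. Apply Lemma 3.2 with $h$ a sufficiently large multiple of $N^{-1/d}$. Bounded values of $N$ affect only the constant. For larger $s$, use the inclusion in a Hölder ball of order just below the threshold. Lemma A.4 gives the lower bound $N^{-2\mu/(d-1)}$.

It remains to prove the lower bound $N^{-s/d}$. Let $F$ be smooth and $\mathbb Z^d$-periodic, equal to $1$ within distance $1/8$ of the lattice and to $-1$ beyond distance $1/4$. In (8), take $z(\mathbf x)=h^sF(\mathbf x/h)$ with $1/h$ an integer. Its Hölder norm is bounded uniformly in $h$, and $U=\{z=h^s\}$ has volume bounded below.

On any line, the balls of radius $h/4$ around the points of $h\mathbb Z^d$ cut out intervals of length at most $h/2$, separated by gaps of length at least $h/2$. So $z=-h^s$ on at least a quarter of every segment of length at least $h$.

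Suppose a leaf $A$ has diameter at least $2h$, attained by a segment $I$. The set $\frac12A+\frac12I\subset A$ has volume at least $2^{-d}|A|$, and all its chords parallel to $I$ have length at least $h$. If $A$ has label $1$, Fubini's theorem shows that it contributes $\gtrsim h^s|A|$ to the excess risk.

The leaves of smaller diameter cover volume at most $N(2h)^d$. This is at most $|U|/2$ for a suitable $h\asymp N^{-1/d}$. Every other point of $U$ is either misclassified, at cost at least $c_0h^s$, or lies in a leaf of the preceding kind. Hence $\mathcal E(T)\gtrsim h^s\asymp N^{-s/d}$. □

*Proof of Lemma 3.4.* We first show that, for some $C_0=C_0(d,\tau)$ and every $u>0$, with probability at least $1-4e^{-u}$,

$$|R_n(T)-R(T)|\le C_0\,\frac{S_{1/2}(T)+u}{\sqrt n}\qquad\text{for all }T\in\mathcal T_2. \tag{12}$$

Put $v_j=2^{-j}$ for $0\le j\le j^*=\lfloor\log_2n\rfloor$. Fix a family as in Lemma A.3 for each $(K,v)$. For a tree $T$ and each $j$, we construct a classifier $g_j$ that may abstain. Traverse $T$ from the root, carrying a convex subset $K$ of the current cell, initially the cube.

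- If $|K|\le v_j$, abstain on $K$.
- Otherwise, at a leaf, use its label on $K$.
- Otherwise, choose a pair $(K^-,K^+)$ for the current cut with $v=v_j$. Abstain on the omitted part, and pass the two sets to the two children.

Wherever $g_j$ does not abstain, it agrees with $T$. Define

$$W_j=1+\sum_{A\text{ internal},\ |A|>v_j}\big(1+\log(|A|/v_j)\big).$$

The traversal visits at most $2W_j$ nodes, so $g_j$ abstains on volume at most $2v_jW_j$.

Encode $g_j$ by recording, at each visited node with $|K|>v_j$, one bit for the node type followed by the label or the index of the pair. The decoder can reconstruct $K$ as it reads. For each $j$ this is a prefix code, and the word for $g_j$ has length at most $CW_j$. The numbers $W_j$ are nondecreasing. Summing a geometric series separately for each internal cell gives

$$\sum_jW_j\sqrt{v_j}\le CS_{1/2}(T). \tag{13}$$

Let $\phi_j(\mathbf x,y)=\mathbf 1\{g_j(\mathbf x)=y\}$, so that $\phi_0=0$. The difference $\phi_j-\phi_{j-1}$ is bounded by one in absolute value and vanishes outside a set of probability $6v_jW_j$. It is determined by two codewords of total length $l\le CW_j$.

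Write $P_n$ for the empirical measure. For $|f|\le1$, Bernstein's inequality gives

$$|(P_n-P)f|\le\sqrt{2xPf^2/n}+2x/n$$

except with probability $2e^{-x}$. Apply it to every level and every pair of codewords, with $x=l+j+u$. By Kraft's inequality, the total failure probability is at most $2e^{-u}$. Since $v_j\ge1/n$, outside this event all trees satisfy

$$|(P_n-P)(\phi_j-\phi_{j-1})|\le C(W_j+j+u)\sqrt{v_j/n},\qquad1\le j\le j^*.$$

Let $\psi$ indicate abstention by $g_{j^*}$. The same argument, together with $v_{j^*}<2/n$, shows that outside another event of probability $2e^{-u}$,

$$P\psi+P_n\psi\le C(W_{j^*}+u)\sqrt{v_{j^*}/n}$$

for all trees. We have $0\le\mathbf 1\{T(\mathbf x)=y\}-\phi_{j^*}\le\psi$. Summing the increments and applying (13) proves (12).

Integrating (12) gives

$$\mathbb E\big[R(\widehat T_\mu)-R_n(\widehat T_\mu)\big]\le C_0\big(\mathbb E S_{1/2}(\widehat T_\mu)+4\big)/\sqrt n.$$

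Combine this with (3) and $\mathbb ER_n(T)=R(T)$ to obtain

$$\mathbb E\left[\mathcal E(\widehat T_\mu)+(\lambda-C_0)\frac{S_{1/2}(\widehat T_\mu)}{\sqrt n}\right]\le\mathcal E(T)+\frac{\lambda S_{1/2}(T)+1+4C_0}{\sqrt n}.$$

As $S_{1/2}(T)\ge1$, we may take $\lambda_0=1+4C_0$. □

*Proof of Theorems 3.5 and 3.8(i).* For $w=1/2$, condition (5) is exactly $r<r_\mu$. Apply Lemma 3.2 with $h=n^{-1/(2s+d)}$. The resulting tree satisfies

$$\mathcal E(T)\lesssim n^{-r},\qquad S_{1/2}(T)\lesssim n^{1/2-r},\qquad S_1(T)\lesssim n^{1-r}.$$

It has at most $n$ leaves for all large $n$, uniformly over the class. For these $n$, Lemma 3.4 gives

$$\mathbb E\,\mathcal E(\widehat T_\mu)\lesssim n^{-r},\qquad\mathbb E\,S_{1/2}(\widehat T_\mu)\lesssim n^{1/2-r}. \tag{14}$$

Smaller $n$ affect only the constants.

If $r\ge r_\mu$, apply (14) with an order $s'<s$ for which $s'(1+\gamma)/(2s'+d)$ is just below $r_\mu$. The condition $s'\gamma<1$ still holds, and the Hölder radius changes by a constant factor. Theorem 3.5 is the case $\gamma=0$. □

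*Proof of Theorem 3.6.* Take $\boldsymbol\eta$ from Lemma A.4, which gives (ii) directly.

If $d>\mu+1$, then $r_\mu<1/2$. The polynomial $\boldsymbol\eta$ lies in a Hölder ball of every order, so (14) holds for every $r\in(0,r_\mu)$. Lemma A.4 and Jensen's inequality give

$$\mathbb E\,\mathcal E(\widehat T_\mu)\gtrsim n^{-(1/2-r)\,4\mu/(d-1-\mu)}.$$

As $r\uparrow r_\mu$, the exponent tends to $-r_\mu$. This proves (i). □

*Proof of Theorem 3.8(ii).* Put $h=n^{-1/(2s+d)}$ and $b=h^{s\gamma}/2$, so that $b/h\to\infty$. Fix a smooth $H:\mathbb R\to\mathbb R$ that equals $\cos(\pi y)$ for $y\le0$, is positive on $[0,1]$, and equals $y^s$ for $y\ge1$. Fix a smooth $\varphi$ supported in $[-1/4,1/4]^d$, with $\varphi(\mathbf 0)>0$ and $|\partial_1\varphi|\le1$.

The function $H((x_1-b)/h)$ vanishes on $\asymp b/h$ parallel planes in the cube. On these planes choose $\asymp bh^{-d}$ points $\mathbf y_j$ from a grid of mesh $h$, at distance at least $h$ from the boundary. For signs $\sigma_j$, use (8) with

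$$z_\sigma(\mathbf x)=h^s\Big[H\big((x_1-b)/h\big)+\sum_j\sigma_j\varphi\big((\mathbf x-\mathbf y_j)/h\big)\Big].$$

The Hölder norms are uniformly bounded. Indeed, the bumps have disjoint supports, $|H^{(i)}(y)|\lesssim(1+\max\{y,0\})^{s-i}$ for $i\le\kappa$, and $H^{(\kappa)}$ is globally $(s-\kappa)$-Hölder.

Within distance $h/4$ of a zero plane, $|\partial_1z_\sigma|\ge h^{s-1}$. Elsewhere, $|z_\sigma|\ge c\,(h^s+\max\{x_1-b,0\}^s)$. It follows that

$$|\{|z_\sigma|\le t\}|\lesssim\begin{cases}bt/h^s,&t<ch^s,\\ b+t^{1/s},&ch^s\le t\le1.\end{cases}$$

Both bounds are $O(t^\gamma)$, since $\gamma\le1$ and $s\gamma<1$. Thus (4) holds for sufficiently large $C_{\rm margin}$.

On a cube of volume $\asymp h^d$ around $\mathbf y_j$, we have $\sigma_jz_\sigma\gtrsim h^s$. Flipping $\sigma_j$ changes the Bayes label on this cube, and every wrong label there costs $\gtrsim h^s$. The two sample distributions have Kullback–Leibler divergence at most $Cc_0^2nh^{2s+d}\le1/2$ for small $c_0$. By Pinsker's inequality, their total variation distance is at most $1/2$.

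At each point of the cube, the error probabilities of any classifier under these two distributions therefore sum to at least $1/2$. Averaging over $\sigma$ and summing over $j$, as in Assouad's method, gives the lower bound $bh^{-d}\cdot h^{d+s}\asymp n^{-r}$. □

## A.4 Proofs of the Auxiliary Lemmas

*Proof of Lemma A.1.* Part (a) is a quantitative form of a result of Tverberg (1974). Suppose two vertices of a simplex lie strictly on opposite sides of a hyperplane $H$. Cut through the point where their edge meets $H$ and the other $d-1$ vertices. Both children are simplices with one more vertex on $H$. After at most $d$ levels, no simplex crosses $H$. Repeating this for each hyperplane proves the first assertion.

For the second, enclose the polytope in a simplex and apply the first assertion to its facet hyperplanes. Restrict the tree to the polytope and omit cuts that miss the interior of their cell. The leaves are simplices. Each cell is the intersection of the polytope with a simplex, so it has at most $4d+2$ facets.

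For (b), a cube is divided into $k^d$ equal cubes. A simplex is first cut along a coordinate grid with cubes of diameter $D/k$. The resulting cells have at most $3d+1$ facets, so (a) applies to each final piece. All grid cubes meeting $A$ lie in its $D/k$-neighborhood. By Steiner's formula, this neighborhood has volume at most $|A|+CD^d/k$. Dividing by the volume of a grid cube gives the count. □

*Proof of Lemma A.2.* **Normalization.** Fix a basic cell $\Delta$ of volume one, and choose $\rho>0$ such that $\Delta-\Delta$ contains the ball of radius $\rho$ about the origin. Every basic cell $A$ is an affine image of $\Delta$, by a homothety when $\mu=1$. The linear part of this map has norm at most $\operatorname{diam}(A)/\rho$. The map preserves subdivisions, volume ratios and polynomial degrees.

Subtract one coordinate of $\mathbf u$ from all coordinates, and divide by $a(A)$. It now suffices to subdivide $\Delta$ so that

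$$\operatorname{cost}:=\sum_{B\in\mathcal B}\Big(|B|^\alpha a(B)^\beta+(\operatorname{diam}(B)/\rho)^p\Big)<\tfrac14. \tag{15}$$

For $\delta\le1/8$, the normalized $\mathbf u$ is within $2\delta$ in supremum norm of a compact set $\mathcal K$. This set consists of the polynomial vectors of degree at most $\kappa$ whose chosen coordinate is zero and whose amplitude on $\Delta$ lies in $[1/2,2]$.

**A fixed polynomial.** Fix $\mathbf P\in\mathcal K$. In this part of the proof, amplitudes refer to $\mathbf P$, and constants may depend on $\mathbf P$ and on the cell being subdivided.

Let $Q_0$ be a nonzero coordinate of $\mathbf P$. Take successive partial derivatives $Q_1,\dots,Q_m$, ending with a nonzero constant, and define

$$Z_j=\{\mathbf x\in\Delta:\ \mathbf P(\mathbf x)=\mathbf 0,\ Q_0(\mathbf x)=\dots=Q_j(\mathbf x)=0\}.$$

We prove by induction on $j$ that every basic cell $B\subset\Delta$ disjoint from $Z_j$ has subdivisions of arbitrarily small cost, with all leaves outside $\mathcal B$ reducible. Since $Z_m$ is empty, this will apply to $\Delta$.

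If $B$ misses $Z_0$, then $\max_cP_c-\min_cP_c$ has a positive minimum on $B$. By uniform continuity, all leaves of a sufficiently fine subdivision are reducible. The cost is zero.

Assume the claim for $j$, and let $B$ miss $Z_{j+1}$. On the compact set $B\cap Z_j$ we have $Q_j=0$ and

$$\|\nabla Q_j\|_2\ge|Q_{j+1}|\ge c>0.$$

By the implicit function theorem, finitely many smooth graphs over compact sets cover $B\cap Z_j$. Apply Lemma A.1(b) with grid diameter $\ell\to0$. Only $O(\ell^{1-d})$ of its leaves meet $Z_j$.

If $\mu=1$, retain these leaves. Each has volume $O(\ell^d)$ and amplitude $O(\ell)$.

If $\mu=2$, choose a point $\mathbf y\in Z_j$ in each such leaf. Let $Q$ range over $Q_j$ and the coordinates of $\mathbf P$. All these polynomials vanish at $\mathbf y$. For a constant $C$ independent of $\ell$ and of the leaf, we have throughout the leaf

$$|Q(\mathbf x)-\nabla Q(\mathbf y)^\top(\mathbf x-\mathbf y)|<C\ell^2. \tag{16}$$

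Use Lemma A.1(a) to subdivide along the hyperplanes $\nabla Q(\mathbf y)^\top(\mathbf x-\mathbf y)=\pm C\ell^2$, omitting zero gradients. This creates boundedly many simplices per leaf. Retain those that lie in all the slabs

$$|\nabla Q(\mathbf y)^\top(\mathbf x-\mathbf y)|\le C\ell^2.$$

By (16), their amplitudes are $O(\ell^2)$. The slab for $Q_j$ has width $O(\ell^2)$, so their volumes are $O(\ell^{d+1})$. On any other simplex, (16) shows that some $Q$ never vanishes. Such a simplex misses $Z_j$.

For either value of $\mu$, the cells retained so far have total cost

$$O\Big(\ell^{1-d}\big(\ell^{(d-1+\mu)\alpha+\mu\beta}+\ell^p\big)\Big),$$

which tends to zero by (7). Fix a small $\ell$. The remaining cells are finite in number and all miss $Z_j$, so the induction hypothesis subdivides them at arbitrarily small additional cost. This completes the induction.

**Uniformity.** For each $\mathbf P\in\mathcal K$, choose a subdivision satisfying (15). Reducibility is a strict inequality on a compact cell, and the cost is continuous in the supremum norm. The same subdivision, with the same retained leaves, therefore works for every continuous function within some distance $2\delta_{\mathbf P}>0$ of $\mathbf P$.

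Cover $\mathcal K$ by finitely many balls of radii $\delta_{\mathbf P}$. Take $\delta\le1/8$ with $2\delta$ below the smallest radius, and let $M$ be the largest number of leaves among the corresponding subdivisions. Since there are finitely many sets $J$, the constants can be chosen to work for all of them. □

*Proof of Lemma A.3.* The statement is affine invariant. By John's theorem, we may assume that the closure of $K$ lies between the centered balls of radii $1/d$ and $1$. Represent an oriented hyperplane by $\mathbf b^\top\mathbf x-t$ with $\|\mathbf b\|_2=1$. Clipping $t$ to $[-2,2]$ changes no sign on $K$.

Let $\varepsilon=cv/|K|$. A net of $O(\varepsilon^{-d})$ pairs $(\mathbf b',t')$, with $\|\mathbf b'\|_2=1$, approximates all these affine functions to within $\varepsilon$ on $K$. For each net point, put

$$K^\pm=K\cap\{\pm(\mathbf b'^\top\mathbf x-t')>\varepsilon\}.$$

These sets lie on the required sides. The omitted slab contains a fraction $O(\varepsilon)$ of the volume of $K$, which is at most $v/|K|$ for small $c=c(d)$. □

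*Proof of Lemma A.4.* In both cases $z$ is concave. For small $\delta>0$, the layer $U=\{-\delta\le z\le-\delta/2\}$ has volume at least $c\delta$. The part of $U$ labeled $1$ has volume $O(\mathcal E(T)/\delta)$.

Consider a leaf $A$ with another label. Suppose first that its closure contains a point $\mathbf y$ with $z(\mathbf y)\ge2\delta$. By concavity, the map $\mathbf x\mapsto(2\mathbf y+\mathbf x)/3$ sends $A\cap U$ into $A\cap\{z\ge\delta\}$, up to a null set. Hence

$$|A\cap U|\le3^d|A\cap\{z\ge\delta\}|.$$

The set on the right is misclassified at cost at least $c_0\delta$ per unit volume. All such leaves together therefore cover volume $O(\mathcal E(T)/\delta)$ of $U$.

Suppose instead that $z<2\delta$ on the closure of $A$. If $\mu=1$, every point of $A\cap U$ is within $3\delta$, in each coordinate, of the upper corner of the box $A$. If $\mu=2$, a hyperplane separates $A$ from the ball $\{z\ge2\delta\}$. Then $A\cap U$ lies in a cap of height $O(\delta)$ of the concentric ball $\{z\ge-\delta\}$. In either case, $|A\cap U|\lesssim\delta^{1+(d-1)/\mu}$.

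Combining these cases gives

$$c\delta\le C\,\mathcal E(T)/\delta+\sum_{A\text{ leaf}}\min\big\{|A|,\ C\delta^{1+(d-1)/\mu}\big\}. \tag{17}$$

The sum is at most $CS_1(T)\,\delta^{1+(d-1)/\mu}$. Using $\min\{x,y\}\le\sqrt{xy}$ and comparing leaves with their parents, it is also at most

$$CS_{1/2}(T)\,\delta^{1+(d-1-\mu)/(2\mu)}.$$

Take $\delta$ to be a small multiple of $S_1(T)^{-\mu/(d-1)}$ or, when $d>\mu+1$, of $S_{1/2}(T)^{-2\mu/(d-1-\mu)}$. The sum in (17) is then at most $c\delta/2$. Thus $\mathcal E(T)\gtrsim\delta^2$, which proves both bounds. □
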